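# Preferent Compression and Self-Certified Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression bounds certify a learner without a test set, provided that its output survives the deletion of any examples outside a small retained set. Marks and Paccagnan (2025) established this *preference* property for greedy subset-of-data Gaussian processes (GPs), which condition on the retained set alone. We show that it extends to the full posterior. For every kernel, a draw from the GP regression posterior given all $N$ examples can be produced, up to total variation $\alpha$, by a preferent compression scheme. On every dataset, its size matches a lower bound valid for all schemes, the posterior's total leave-one-out influence, up to logarithmic factors. For bounded labels and effective dimension $d$, the size is $\tilde O(\sqrt{Nd})$. By contrast, Pick-to-Learn needs $\Omega(N)$ examples already in dimension one, as does any scheme with $\alpha=0$. We obtain distribution-free certificates, with no Kullback–Leibler term, for draws from exact and inducing-point GPs. The construction also covers GP classification and noisy gradient steps in any dimension.

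## 1 INTRODUCTION

A self-certified learner uses the same data to fit a model and to bound its risk. One route to such bounds is preferent, or stable, compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). The learner designates some examples as retained, and its output must not change when any of the others are deleted. The resulting bounds are tight (Paccagnan and Tirlea, 2026), so the main question is which learners have this structure.

Pick-to-Learn (P2L) imposes the structure by training on a greedily grown subset (Paccagnan et al., 2023, 2025). Marks and Paccagnan (2025) gave a Bayesian version, identified greedy subset-of-data GPs as instances of it, and left other GP approximations open. Their posterior is conditioned only on the picked examples. The exact GP and its inducing-point approximations (Snelson and Ghahramani, 2005; Titsias, 2009) use every label, and so appear to admit no compression at all.

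Earlier work approaches the full posterior in other ways. PAC-Bayes bounds pay for its divergence from the prior (Seeger, 2002; Reeb et al., 2018). Bazinet et al. (2026) certify a model through a surrogate. Bayesian coresets (Campbell and Beronov, 2019) are small, but their weights depend on the discarded data. Posterior sampling and Gaussian noise are known to be stable under the change of a single example (Wang et al., 2015; Ullah et al., 2021), and Livni et al. (2024) study notions between such stability and stable compression. Preference asks for much more: one random output must be unchanged by exponentially many deletions at once.

We prove that GP posterior draws meet this requirement, and we determine how many examples they need. First, we show that greedy picking cannot succeed, and construct a scheme that does (Section 3). Second, we show that for Gaussian likelihoods its size is optimal on every dataset up to logarithms (Section 4). Third, we derive certificates (Section 5). The main technical step is a dimension-free argument showing that a few randomly chosen examples can prevent a clipped likelihood from distorting the posterior.

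## 2 BACKGROUND

We first recall the compression bound and then describe the models. Throughout, $c$ and $C$ are positive absolute constants, $\tilde O$ hides logarithmic factors, and all maps are measurable.

### 2.1 Compression Theory

A dataset is a finite family $D=(z_i)_{i\in I}$ with $I\subset\mathbb N$. Subfamilies keep their indices. A *procedure* uses a data-independent random seed to map $D$ to an output $\theta(D)$ and a retained set $\kappa(D)\subseteq D$. It is *preferent* if, for every seed,

$$\kappa(D)\subseteq V\subseteq D\quad\Longrightarrow\quad \kappa(V)=\kappa(D)\ \text{ and }\ \theta(V)=\theta(D).\tag{1}$$

In particular, the seed and the retained set determine the output.

Preferent procedures compose. Suppose we run several, choosing each from the outputs of its predecessors, and retain the union of their sets. Induction over the stages gives (1). We use three elementary preferent stages:

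- retaining a maximiser of a score, with ties broken by index;
- retaining all examples with a given property;
- retaining each $z_i$ with probability $p(z_i)$, using a uniform variable that the seed attaches to index $i$.

Campi and Garatti (2023) prove the following. Let $\kappa$ be a deterministic compression function on multisets that satisfies the first conclusion of (1). Let $D$ contain $N$ i.i.d. examples, and let $z$ be a fresh one. With probability at least $1-\delta$,

$$\mathbb P\{\kappa(\kappa(D)\cup\{z\})\ne\kappa(D)\mid D\}\le\bar\varepsilon(|\kappa(D)|,\delta).\tag{2}$$

Here $\bar\varepsilon$ is the function used by P2L (Marks and Paccagnan, 2025, Section 2.1). By Proposition 8 of Campi and Garatti (2023), with $\ell=\log(2N/\delta)$,

$$\bar\varepsilon(n,\delta)\le n/N+C(\sqrt{n\ell}+\ell)/N.\tag{3}$$

### 2.2 Gaussian Process Posteriors

We work in weight space. The prior $\pi_0$ is the law of a sequence $\theta$ of independent standard Gaussians. A kernel with feature map $\varphi$ into $\ell^2$ gives the process $x\mapsto\langle\varphi(x),\theta\rangle$. This series converges almost surely, and we set it to zero otherwise. Every kernel with a separable reproducing kernel Hilbert space has this form.

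Each example $z_i$ determines a vector $\varphi_i\in\ell^2$, numbers $0\le a_i\le\bar a_i$, and a log-likelihood $\psi_i:\mathbb R\to\mathbb R$. We assume that $\psi_i'$ is Lipschitz and that $a_i\le-\psi_i''\le\bar a_i$ almost everywhere. With $f_i(\theta)=\langle\varphi_i,\theta\rangle$, the posterior is

$$\pi_D(d\theta)\propto\exp\Big(\sum_i\psi_i(f_i(\theta))\Big)\pi_0(d\theta).$$

We call the model *conjugate* if $a_i=\bar a_i$ for all examples. Regression with noise variance $\nu$ is conjugate, with $\varphi_i=\varphi(x_i)$ and $\psi_i(t)=-(y_i-t)^2/(2\nu)$.

Let $\hat\theta\in\ell^2$ be the mode, which maximises $\sum_i\psi_i(f_i(\theta))-\|\theta\|^2/2$. Define

$$A=\mathrm{Id}+\sum_i a_i\varphi_i\varphi_i^\top,\qquad \sigma_i^2=\langle\varphi_i,A^{-1}\varphi_i\rangle,\qquad m_i=f_i(\hat\theta),\qquad \rho_i=\psi_i'(m_i).$$

Our bounds depend on

$$S=\sum_i\min\{1,\sigma_i|\rho_i|\},\qquad d=\sum_i\tau_i\ \text{ with }\tau_i=\bar a_i\sigma_i^2,\qquad \Gamma=\sum_i(\bar a_i-a_i)\sigma_i^2 .$$

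In regression, $m_i$ and $\sigma_i^2$ are the posterior mean and variance at $x_i$, and $\rho_i=(y_i-m_i)/\nu$. Moreover, $d=\operatorname{tr}(K(K+\nu\,\mathrm{Id})^{-1})$ is the effective dimension of the kernel matrix $K$, and $\Gamma=0$.

**Definition 1.** *Fix $N$. An $\alpha$-sampler is a preferent procedure whose output law is within total variation $\alpha$ of $\pi_D$ for every dataset $D$ of at most $N$ examples.*

We compress a draw rather than the mean because the mean typically moves after every deletion.

## 3 COMPRESSING THE FULL POSTERIOR

### 3.1 The Limits of Greedy Picking

By a *P2L procedure* we mean one that repeatedly retains the largest remaining example in a total order, until a symbol `Stop` is largest or a budget is exhausted. The order and the output may depend arbitrarily on the seed and on the list of picks. This includes Bayesian P2L with early stopping.

**Proposition 1.** *Consider regression with the constant kernel $1$, noise variance $1$ and labels $\pm1$. Let $N\ge1600$ be even. Every P2L procedure that is a $0.01$-sampler retains at least $cN$ examples in expectation on some dataset.*

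The proof is in Appendix A.1. In this model $d\le1$ and $S\le2\sqrt N$, and our scheme will retain only $\tilde O(\sqrt N)$ examples.

### 3.2 A Race Between Subsets

Let $\mathcal K$ be a set of parameters, and let each $z_i$ determine a function $\chi_i(\theta)\ge0$. For every finite $B\subset\mathbb N$, the seed supplies an independent Poisson process of pairs $(\theta,t)$ with intensity $\pi_0(d\theta)\,dt$, $t>0$. For $B\subseteq I$, give each of its pairs the score $t/W_B(\theta)$, where

$$W_B(\theta)=\mathbb 1_{\mathcal K}(\theta)\prod_{i\in B}\big(e^{\chi_i(\theta)}-1\big).$$

The *race* outputs the $\theta$ of smallest score and retains the corresponding $B$. If there is no unique finite minimum, it outputs $0$ and retains everything.

**Lemma 1.** *The race is preferent. If $\mathbb 1_{\mathcal K}\exp(\sum_i\chi_i)\,\pi_0$ has finite positive mass, the output follows its normalisation. Given the output $\theta$, examples are then retained independently with probabilities $1-e^{-\chi_i(\theta)}$.*

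The proof is in Appendix A.2. It combines the Poisson representation of sampling (Maddison, 2016; Li and El Gamal, 2018) with the expansion over subsets used in Firefly Monte Carlo (Maclaurin and Adams, 2014). The saving over sequential picking parallels the approximation of majority by DNF formulas of width $O(\sqrt N)$ (O'Donnell and Wimmer, 2007).

### 3.3 Localising the Race

The race retains few examples when the $\chi_i$ are small. Suppose that we have a rough value $g_i$ for $m_i$ and a width $w_i\approx\sigma_i$. We then take $\chi_i$ to be $\psi_i$, shifted so that it is just positive near $g_i$, and clipped at zero. For parameters $u$ and $L$ chosen below, put

$$s_i=w_i|\psi_i'(g_i)|,\qquad t_i=\bar a_iw_i^2,\qquad \chi_i(\theta)=\big[30us_i+450u^2t_i+\psi_i(f_i(\theta))-\psi_i(g_i)\big]_+ .\tag{4}$$

Clipping removes the penalty for a poor fit, so it can give distant parameters enormous weight. Excluding them by constraining every $f_i$ would retain every example. Instead, we retain example $i$ as a *guard* with probability $q_i$, and constrain only the guards:

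$$q_i=\min\{1,\ 1/N+6us_i+200L^2t_i\},\qquad \mathcal K=\{\theta:|f_i(\theta)-g_i|\le3uw_i\text{ for all guards }i\}.\tag{5}$$

A *refinement* draws the guards and then runs the race with (4) and (5). Algorithm 1 obtains the widths by leverage-score sampling along a regularisation path (Kapralov et al., 2014; Rudi et al., 2018). It obtains the rough values by repeatedly doubling the signal.

**Algorithm 1: Preferent posterior sampling.** Each random stage uses a fresh part of the seed.

1. Retain a maximiser of $a_i\|\varphi_i\|^2+|\psi_i'(0)|\|\varphi_i\|$. Let $J$ be the least positive integer such that $2^J$ is at least $N$ times this maximum ($J=1$ if $D$ is empty). Set $L=\log(20JN/\alpha)$ and $\lambda_j=2^{j-J}$.
2. Set $\hat A_0=\mathrm{Id}$. For $j=1,\dots,J$, retain each example with probability $p_i=\min\{1,14L\lambda_ja_i\langle\varphi_i,\hat A_{j-1}^{-1}\varphi_i\rangle\}$. Set $\hat A_j=\mathrm{Id}+\lambda_j\sum a_i\varphi_i\varphi_i^\top/p_i$, summing over the examples just retained. At the end, set $w_i^2=\frac32\langle\varphi_i,\hat A_J^{-1}\varphi_i\rangle$.
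3. Let $\gamma_i=(\bar a_i-a_i)w_i^2$. Retain each example with probability $\min\{1,\gamma_i\}$, and let $\hat\Gamma$ be the sum of $\max\{1,\gamma_i\}$ over those just retained. Set $u=\sqrt{2L}+\sqrt{2\hat\Gamma+2L}$.
4. Set $g_i=0$. For $j=0,\dots,J$, run a refinement with $\psi_i$ replaced by $\lambda_j^2\psi_i(\cdot/\lambda_j)$. Call its output $\theta_j$, and update $g_i\leftarrow2f_i(\theta_j)$.
5. Return $\theta_J$ and all retained examples.

**Theorem 1.** *For every $\alpha\in(0,1)$, Algorithm 1 is an $\alpha$-sampler. On every dataset of at most $N$ examples, it can be coupled with $\theta^*\sim\pi_D$ so that, with probability at least $1-\alpha$, it outputs $\theta^*$ and retains at most*

$$M_\alpha(D)=C\Big(\sqrt{L+\Gamma}\;S+J(L^2+\Gamma)(1+d)\Big)$$

*examples. In conjugate models, $M_\alpha(D)=C\big(\sqrt L\,S+JL^2(1+d)\big)$.*

The proof is in Appendix A.3. Its key step shows that, on $\mathcal K$, clipping adds at most $\operatorname{dist}^2/4$ to the log-density, where the distance is to the bulk of the posterior. Gaussian concentration absorbs this amount in every dimension.

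## 4 OPTIMAL COMPRESSION SIZE

Define the *total influence* of a dataset by

$$\operatorname{Inf}(D)=\sum_i\operatorname{TV}(\pi_D,\pi_{D\setminus z_i}).$$

This is a total-variation analogue of average sensitivity (Varma and Yoshida, 2021). Although it involves only single deletions, it determines the cost of withstanding all deletions together.

**Theorem 2.** *Consider a conjugate model and $0<\alpha\le1/(2N)$. On every dataset of at most $N$ examples, every $\alpha$-sampler satisfies*

$$\mathbb E|\kappa(D)|\ge\operatorname{Inf}(D)-1\ge(S+d)/400-1,$$

*while Algorithm 1 satisfies $\mathbb E|\kappa(D)|\le CJL^2(1+\operatorname{Inf}(D))$.*

No such statement holds for general Bayesian models. Let $\theta$ be uniform on $\{1,\dots,r\}$, and let observations be uniform on the remaining $r-1$ values. A dataset with two copies of each of $2,\dots,r$ has zero influence. Deleting both copies of any value moves the posterior by $1/2$ in total variation. Hence every $\alpha$-sampler retains at least $(1/2-2\alpha)|D|/2$ examples in expectation.

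The factor $\sqrt L$ in the leading term of Theorem 1 is also needed.

**Proposition 2.** *Consider regression with kernel $\mathbb 1\{x=x'\}$ on $r$ inputs and noise variance $1$. Let $D$ have $n=N/r\ge600$ examples at each input, half labelled $+1$ and half $-1$. For $0\le\alpha\le0.01$, every $\alpha$-sampler satisfies*

$$\mathbb E|\kappa(D)|\ge c\min\big\{N,\sqrt{rN\log(1/\alpha)}\big\}.$$

Here $S$ is of order $\sqrt{rN}$. For $\alpha\le1/N$, the bound therefore matches $\min\{N,\sqrt L\,S\}$ up to a constant. At $\alpha=0$, it shows that perfect sampling requires linear size. Both results are proved in Appendix B.

## 5 SELF-CERTIFIED GAUSSIAN PROCESSES

Fix, before seeing the data, any criterion that declares an example appropriate or inappropriate for $\theta$. Let $R(\theta)$ be the probability that a fresh example is inappropriate. Let $\hat R(\theta)$ be the inappropriate fraction of $D$.

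**Corollary 1.** *Let $D$ contain $N$ i.i.d. examples from any distribution, and let $\theta^*\sim\pi_D$ be an ordinary, exact posterior draw. With probability at least $1-\delta-\alpha$,*

$$R(\theta^*)\le\max_{n\le\min\{N,\;N\hat R(\theta^*)+M_\alpha(D)\}}\bar\varepsilon(n,\delta)\le\hat R(\theta^*)+C\sqrt{\frac{\hat R(\theta^*)\,\ell}{N}}+C\,\frac{M_\alpha(D)+\ell}{N}.$$

The proof is in Appendix C. The model may be misspecified, and the race never has to be run. The proof applies equally to compositions of preferent procedures, whose sizes and coupling errors add.

### 5.1 Exact and Inducing-Point Regression

Comparing the mode with $\theta=0$ gives $\sum_i(y_i-m_i)^2\le\sum_iy_i^2$. By Cauchy–Schwarz, $S\le(d\sum_iy_i^2/\nu)^{1/2}$. For bounded labels, a bounded kernel and fixed $\nu$, the size is therefore $\tilde O(\sqrt{Nd})$. This bound is available before the labels are read.

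The certificate can be polynomially sharper than PAC-Bayes-kl with the GP prior. Take the kernel $\mathbb 1\{x=x'\}$, unit noise variance and labels $\pm1$. Place $\sqrt N$ examples at distinct inputs and the rest at one further input. The posterior's divergence from the prior is of order $\sqrt N$. When the empirical risk is bounded away from $0$ and $1$, PAC-Bayes-kl thus has slack of order $N^{-1/4}$. Since $S+d=O(\sqrt N)$, our slack is $\tilde O(N^{-1/2})$. The comparison can reverse when the empirical risk is very small.

The optimal variational posterior of Titsias (2009) has the form of Section 2.2 with $\varphi_i=P\varphi(x_i)$, where $P$ projects onto the span of the $p$ inducing features. The approximation of Snelson and Ghahramani (2005) additionally replaces $\nu$ by $\nu+\|(\mathrm{Id}-P)\varphi(x_i)\|^2$. Both models are conjugate with $d\le p$, so both compress to $\tilde O(\sqrt{Np})$ examples. The inducing inputs may be fixed or chosen by greedy variance selection, which is preferent and retains $p$ more examples.

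### 5.2 Classification and Noisy Gradients

For logistic GP classification, fix $b>0$ and take

$$\psi_i(t)=-\log(1+e^{-y_it})-\tfrac a2(|t|-b)_+^2,\qquad a_i=a=e^{-b}/4,\qquad \bar a_i=1/2.$$

This log-likelihood equals the logistic one on $[-b,b]$ and is smaller elsewhere. The two posteriors therefore differ in total variation by at most the logistic posterior probability that $\max_i|f_i|>b$.

With $d_1=\operatorname{tr}(K(K+\mathrm{Id})^{-1})$, we have $\Gamma\le d\le2e^bd_1$. Since $\psi_i\le0$ and $\psi_i'$ is $\frac12$-Lipschitz, $\sum_i\rho_i^2\le-\sum_i\psi_i(m_i)\le N\log2$. Theorem 1 then gives size $\tilde O\big(e^b(1+d_1)\sqrt N+e^{2b}d_1^2\big)$. This is $N^{1/2+o(1)}$ when $d_1$ is polylogarithmic and $b=o(\log N)$.

Finally, the choice $\psi_i(t)=t$ makes $\pi_D$ the Gaussian mechanism $\mathcal N(\sum_i\varphi_i,\mathrm{Id})$. It compresses to $C(\sqrt L\sum_i\|\varphi_i\|+JL^2)$ examples, whatever the dimension. By composition, noisy gradient descent on any differentiable loss, convex or not, is within arbitrarily small total variation of a preferent procedure. Up to logarithms, each step costs one plus the sum of the per-example gradient norms, measured in units of the noise.

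## 6 CONCLUSIONS

A GP need not discard data to be certified by compression. Its posterior draws are preferent up to negligible error. For Gaussian likelihoods, their compression size is the total leave-one-out influence up to logarithms, a size that greedy picking cannot attain.

The results have three limitations. Our constants are large, so we claim no numerical advantage at small sample sizes. We give no efficient way to reconstruct the draw from the retained set, although the certificate does not need one. We also prove optimality only for conjugate models with fixed hyperparameters. A union bound allows hyperparameters to be chosen from a finite grid, but the optimal size for hierarchical and non-conjugate posteriors remains open.

# Appendix

## A ADDITIONAL MATERIAL FOR SECTION 3

### A.1 Proof of Proposition 1

Fix $N$ indexed examples, half with each label, and set $\eta=10/\sqrt N\le1/4$. Under $\mathbb P_\pm$, form $D$ by including each example independently with probability $1/2\pm\eta y_i$.

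The label sum $Y$ has mean $\pm10\sqrt N$ and variance at most $N/4$. By Chebyshev's inequality, $\pm Y\ge5\sqrt N$ with probability at least $0.99$. The posterior of the constant function is $\mathcal N(Y/(|D|+1),1/(|D|+1))$. The sign of the sampler's output therefore identifies $\pm$ with probability at least $0.97$. By Pinsker's inequality, the two output laws have Kullback–Leibler divergence at least $1$.

We can simulate the procedure by membership queries. In each round, scan the unqueried examples in decreasing order until reaching a present example or `Stop`. Every present example found is picked.

Each query contributes at most $4\eta^2/(1/4-\eta^2)\le22\eta^2$ to the divergence. By the chain rule, the expected number of queries under $\mathbb P_+$ is at least $N/2200$. Each query produces a pick with conditional probability at least $1/4$. The expected number of picks is thus at least $N/8800$, and some fixed dataset attains this value or more. ∎

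### A.2 Proof of Lemma 1

The scores attached to $B$ depend only on the examples in $B$. Deleting examples outside the winning set removes competitors and changes no remaining score, so the winner is unchanged. If everything is retained, (1) is trivial.

By the mapping theorem, the triples $(B,\theta,\text{score})$ with finite score form a Poisson process of intensity $W_B(\theta)\pi_0(d\theta)\,dt$. Moreover,

$$\sum_{B\subseteq I}W_B(\theta)=\mathbb 1_{\mathcal K}(\theta)\prod_ie^{\chi_i(\theta)}.$$

Under the mass assumption, there is almost surely a unique first point, and its mark has law proportional to $W_B(\theta)\pi_0(d\theta)$. Summing over $B$ gives the law of $\theta$. The conditional probability of $B$ is $\prod_{i\in B}(1-e^{-\chi_i})\prod_{i\notin B}e^{-\chi_i}$. ∎

### A.3 Proof of Theorem 1

We first study the guards and the concentration of the posterior. We then combine them to analyse one refinement, verify the widths, and assemble the stages.

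Examples with $\varphi_i=0$ have $\chi_i=0$ and impose no constraint, so we omit them from the geometric arguments. We use that $L\ge\log(20N)$.

We also use a standard tail bound. Let $X_1,X_2,\dots$ be finitely many binary variables with conditional means $p_1,p_2,\dots$ given the past. Then each of the inequalities

$$\sum X_l\le2\sum p_l+L,\qquad \sum p_l\le2\sum X_l+2L\tag{A.1}$$

fails with probability at most $e^{-L}$. Indeed, $\exp\sum(X_l-2p_l)$ and $\exp\sum(p_l/2-X_l)$ have mean at most one.

The first lemma uses a perceptron covering argument, as in Zhang (2002).

**Lemma 2.** *Take at most $N$ unit vectors $e_i$, and make each index a guard independently with probability $q_i$. With probability at least $1-2e^{-L}$, the following holds for all vectors $\Delta$ and all $t>0$. If $|\langle e_i,\Delta\rangle|\le t$ for every guard, then*

$$\sum_iq_i\,\mathbb 1\{|\langle e_i,\Delta\rangle|>3t\}\le2L\|\Delta\|^2/t^2.$$

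*Proof.* For a sum $v$ of $n$ vectors $\pm e_i$, with repetitions allowed, let $X(v)=\{i:|\langle e_i,v\rangle|>2\}$. This set contains no guard with probability at most $\exp(-\sum_{X(v)}q_i)$. There are at most $(2N)^n$ such sums, and $\sum_{n\ge1}(2Ne^{-2L})^n\le2e^{-L}$. With the stated probability, every guard-free $X(v)$ therefore satisfies $\sum_{X(v)}q_i\le2Ln$. The case $n=0$ is trivial.

Given $\Delta$, rescale so that $t=1$, and start from $v=0$. While some $i$ has $|\langle e_i,\Delta-v\rangle|>1$, add $e_i$ to $v$ with the sign of this inner product. Each step lowers $\|\Delta-v\|^2$ by more than $1$, so the process stops after $n\le\|\Delta\|^2$ steps. At that point, $X(v)$ contains no guard, and it contains every $i$ with $|\langle e_i,\Delta\rangle|>3$. ∎

Let $F$ be the span of the $\varphi_i$, and let $\theta_F$ be the component of $\theta$ in $F$. Put

$$\xi=A^{1/2}(\theta_F-\hat\theta),\qquad e_i=A^{-1/2}\varphi_i/\sigma_i,\qquad \mathcal C=\{\xi\in F:|\langle e_i,\xi\rangle|\le u\text{ for all }i\}.$$

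The $e_i$ are unit vectors, and $f_i=m_i+\sigma_i\langle e_i,\xi\rangle$. Both $\mathcal K$ and the $\chi_i$ depend on $\theta$ only through $\xi$.

**Lemma 3.** *If $u\ge\sqrt{2L}+\sqrt\Gamma$, then $\beta:=\pi_D(\xi\in\mathcal C)\ge1-2Ne^{-L}$, and*

$$\mathbb E_{\pi_D}\exp\big(\operatorname{dist}(\xi,\mathcal C)^2/4\big)\le1/\beta.$$

*Proof.* Expand the log-density at the mode. The density of $\xi$ is proportional to $\exp(-\|\xi\|^2/2-G(\xi))$, where $G$ is convex and

$$0\le G(\xi)\le\tfrac12\sum_i(\bar a_i-a_i)\sigma_i^2\langle e_i,\xi\rangle^2.$$

Write $\mathbb E_0$ for expectation under the standard Gaussian on $F$. The divergence of the law of $\xi$ from this Gaussian is

$$-\mathbb EG-\log\mathbb E_0e^{-G}\le\mathbb E_0G\le\Gamma/2.$$

The Donsker–Varadhan formula, applied to linear functions, bounds the same divergence below by $\|\mathbb E\xi\|^2/2$. Hence $\|\mathbb E\xi\|\le\sqrt\Gamma$.

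A density $e^{-U}$ with $U$ being $1$-strongly convex has variance at most $1$ in every unit direction (Brascamp and Lieb, 1976). Applying this to the exponential tilts of the law of $\xi$ shows that $\langle e_i,\xi-\mathbb E\xi\rangle$ is $1$-sub-Gaussian. A union bound gives the first claim.

For the second claim we follow Maurey (1991). Let $e^{-U}$ be the density of $\xi$. For $x\in F$ and $x'\in\mathcal C$, strong convexity gives

$$e^{-U((x+x')/2)}\ge\Big(e^{\operatorname{dist}(x,\mathcal C)^2/4-U(x)}\;e^{-U(x')}\Big)^{1/2}.$$

The Prékopa–Leindler inequality yields $1\ge\beta\,\mathbb E\exp(\operatorname{dist}(\xi,\mathcal C)^2/4)$. ∎

**Lemma 4.** *Suppose that $u\ge\sqrt{2L}+\sqrt\Gamma$ and that, for all $i$,*

$$\sigma_i\le w_i\le2\sigma_i,\qquad |g_i-m_i|\le2u\sigma_i.$$

*Then a refinement can be coupled with $\theta^*\sim\pi_D$ so that, with probability at least $1-6Ne^{-L}$, its output equals $\theta^*$ and has $\xi\in\mathcal C$. Moreover, on $\mathcal C$,*

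$$q_i+\chi_i\le1/N+C\big(u\sigma_i|\rho_i|+(u^2+L^2)\tau_i\big).\tag{A.2}$$

*Proof.* Fix guards that satisfy the conclusion of Lemma 2. Write $h_i=(f_i-g_i)/w_i$, so that

$$|h_i|\le|\langle e_i,\xi\rangle|+2u,\qquad |\psi_i(f_i)-\psi_i(g_i)|\le s_i|h_i|+t_ih_i^2/2.\tag{A.3}$$

Let $E_i\ge0$ be the negative part of the bracket in (4), and let $E=\sum_iE_i$. By (A.3), $E_i=0$ unless $|h_i|>30u$, and always $E_i\le s_i|h_i|+t_ih_i^2/2$.

On $\mathcal C$ we have $|h_i|\le3u$ for all $i$. Hence $\mathcal C\subseteq\mathcal K$, and $E=0$ on $\mathcal C$. The mass in Lemma 1 is thus positive. It is finite because concavity makes each $\chi_i$ grow at most linearly in $f_i$. The race therefore has output law

$$\tilde\pi=Z^{-1}\,\mathbb 1_{\mathcal K}\,e^{E}\,\pi_D,$$

where $Z$ is the normalising constant. We claim that

$$E(\xi)\le\operatorname{dist}(\xi,\mathcal C)^2/4\quad\text{for all }\xi\in\mathcal K.\tag{A.4}$$

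Fix $\xi\in\mathcal K$. Let $\Delta$ be $\xi$ minus its nearest point in $\mathcal C$, and put $v_i=|\langle e_i,\Delta\rangle|$. A guard satisfies $\sigma_i|\langle e_i,\xi\rangle|\le3uw_i+2u\sigma_i\le8u\sigma_i$, and hence $v_i\le9u$.

For every index, $|h_i|\le v_i+3u$. If $E_i>0$, it follows that $v_i>27u$ and $|h_i|\le\frac{10}9v_i$. Such an index is not a guard, so $q_i<1$. Then (5) gives $s_i\le q_i/(6u)$ and $t_i\le q_i/(200L^2)$.

If no $E_i$ is positive, (A.4) is trivial. Otherwise, relabel the indices with $E_i>0$ so that $v_1\ge\dots\ge v_n>27u$. Set $Q_j=q_1+\dots+q_j$ and $H=18L\|\Delta\|^2$. Lemma 2, with $t$ increasing to $v_j/3$, gives $v_j^2\le H/Q_j$. Since $Q_1\ge1/N$ and $Q_n\le N$,

$$\sum_jq_jv_j\le\sqrt H\sum_j\frac{q_j}{\sqrt{Q_j}}\le2\sqrt{HQ_n}\le\frac{2H}{27u},$$

$$\sum_jq_jv_j^2\le H\sum_j\frac{q_j}{Q_j}\le H(1+2\log N)\le2LH.$$

Using $u^2\ge2L$, we obtain

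$$E\le\frac{10}{9}\cdot\frac1{6u}\cdot\frac{2H}{27u}+\frac{50}{81}\cdot\frac{2LH}{200L^2}\le\Big(\frac{10}{81}+\frac19\Big)\|\Delta\|^2\le\frac{\|\Delta\|^2}4.$$

This proves (A.4).

Lemma 3 now gives $Z\le1/\beta$. Both $\tilde\pi$ and $\pi_D$ therefore dominate the measure $\beta\,\mathbb 1_{\mathcal C}\,\pi_D$, whose mass is $\beta^2\ge1-4Ne^{-L}$. Couple them on this common part. Adding the failure probability of Lemma 2 proves the first assertion.

Finally, $t_i\le4\tau_i$, and

$$s_i\le2\sigma_i(|\rho_i|+2u\bar a_i\sigma_i)=2\sigma_i|\rho_i|+4u\tau_i.$$

Substituting these bounds and $|h_i|\le3u$ into (4), (5) and (A.3) gives (A.2). ∎

**Lemma 5.** *With probability at least $1-2JNe^{-L}$, Step 2 produces $\sigma_i\le w_i\le2\sigma_i$ for all $i$, and uses probabilities $p_i\le56L\tau_i$ in every round.*

*Proof.* Let $A_j=\mathrm{Id}+\lambda_j\sum_ia_i\varphi_i\varphi_i^\top$. We show by induction that $\frac12A_j\preceq\hat A_j\preceq\frac32A_j$. The choice of $J$ gives $A_0\preceq2\,\mathrm{Id}$, which settles $j=0$.

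Assume the claim for $j-1$, and set $T_i=\lambda_ja_iA_j^{-1/2}\varphi_i\varphi_i^\top A_j^{-1/2}$. Then $\sum_iT_i\preceq\mathrm{Id}$. Since $A_j^{-1}\preceq\frac32\hat A_{j-1}^{-1}$, we have $\|T_i\|/p_i\le\omega:=3/(28L)$ whenever $0<p_i<1$.

It follows that $A_j^{-1/2}(\hat A_j-A_j)A_j^{-1/2}$ is a sum of independent, centred, symmetric matrices on $F$. Each has norm at most $\omega$, and their second moments sum to at most $\omega\,\mathrm{Id}$. By the matrix Bernstein inequality (Tropp, 2012), the norm of such a sum exceeds $x$ with probability at most

$$2\dim(F)\exp\big(-x^2/(2\omega+2\omega x/3)\big).$$

At $x=1/2$ this is at most $2Ne^{-L}$, which completes the induction.

For $j=J$ we obtain $\sigma_i^2\le w_i^2\le3\sigma_i^2$. Also, $\lambda_j\hat A_{j-1}^{-1}\preceq4\lambda_jA_j^{-1}\preceq4A^{-1}$, which gives the bound on $p_i$. ∎

*Proof of Theorem 1.* Every quantity attached to an example depends only on that example and on the outputs of earlier stages. Algorithm 1 is thus a composition of preferent stages, and is preferent.

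On the event of Lemma 5, $\Gamma\le\sum_i\gamma_i\le4\Gamma$. Apply (A.1) to the examples with $\gamma_i<1$; the others enter $\hat\Gamma$ exactly. Except with probability $2e^{-L}$,

$$\sqrt{2L}+\sqrt\Gamma\le u\le C\sqrt{L+\Gamma}.$$

The log-likelihoods in round $j$ of Step 4 have the same curvature bounds as the original ones. Hence $\sigma_i$, $\tau_i$ and $\Gamma$ are unchanged. The mode becomes $\lambda_j\hat\theta$, so $m_i$ and $\rho_i$ become $\lambda_jm_i$ and $\lambda_j\rho_i$.

Strong concavity gives

$$\|A^{1/2}\hat\theta\|\le\Big\|A^{-1/2}\sum_i\psi_i'(0)\varphi_i\Big\|\le2^J.$$

Therefore $\lambda_0|m_i|\le\sigma_i$, and Lemma 4 applies in round $0$ with $g_i=0$.

If round $j$ succeeds, then $|f_i(\theta_j)-\lambda_jm_i|\le u\sigma_i$. The updated value satisfies $|g_i-\lambda_{j+1}m_i|\le2u\sigma_i$, so Lemma 4 applies again. All rounds succeed except with probability $6(J+1)Ne^{-L}$. The last round has $\lambda_J=1$, so its output is coupled with a draw from $\pi_D$.

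It remains to count the retained examples. Reveal the stages in order, and in each race reveal the output before the retained set. On the events above, Lemmas 1 and 5, inequality (A.2) and $\sum_j\lambda_j\le2$ show that the conditional probabilities of retaining example $i$ in Steps 2–4 sum to at most

$$(J+1)/N+C\big(u\sigma_i|\rho_i|+J(u^2+L^2)\tau_i\big).$$

Apply the first inequality of (A.1) to the examples with $\sigma_i|\rho_i|\le1$. There are at most $S$ other examples, and Step 1 retains at most one. This gives the bound $M_\alpha(D)$.

The total failure probability is at most $\big(2JN+2+6(J+1)N+1\big)e^{-L}\le\alpha$. ∎

## B ADDITIONAL MATERIAL FOR SECTION 4

### B.1 Proof of Theorem 2

If $z_i$ is not retained, the outputs on $D$ and $D\setminus z_i$ coincide. Hence

$$\operatorname{TV}(\pi_D,\pi_{D\setminus z_i})\le\mathbb P\{z_i\in\kappa(D)\}+2\alpha.$$

Summing over $i$ gives the first inequality.

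If $\sigma_i=0$, example $i$ contributes nothing to $S+d$. Otherwise, the variable $(f_i-m_i)/\sigma_i$ is $\mathcal N(0,1)$ under $\pi_D$. Dividing out the $i$-th likelihood shows that, under $\pi_{D\setminus z_i}$, it is

$$\mathcal N\Big(-\frac{\sigma_i\rho_i}{1-\tau_i},\ \frac1{1-\tau_i}\Big).$$

By Devroye et al. (2018, Theorem 1.3),

$$\operatorname{TV}\big(\mathcal N(0,1),\mathcal N(\mu,v)\big)\ge\tfrac1{200}\min\big\{1,\max\{|v-1|,40|\mu|\}\big\}.$$

The $i$-th term of $\operatorname{Inf}(D)$ is therefore at least $(\tau_i+\min\{1,\sigma_i|\rho_i|\})/400$. This gives the second inequality.

For Algorithm 1, Theorem 1 gives $\mathbb E|\kappa(D)|\le M_\alpha(D)+\alpha N$. The upper bound follows from $S+d\le400\operatorname{Inf}(D)$. ∎

### B.2 Proof of Proposition 2

Set $j=\lfloor\min\{n/8,\sqrt{2n\log(1/\alpha)}\}\rfloor$. The assumptions give $j^2\ge4n\log8$ and $\alpha\le e^{-j^2/(2n)}$.

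Fix an input $x$, and let $k$ be the expected number of retained examples at $x$. It suffices to show that $k\ge j/256$, since we can then sum over the inputs. We may assume that $k\le n/32$.

On $D$, the posterior value at $x$ is centred. By Markov's inequality, with probability at least $1/2-\alpha-1/8\ge1/4$, the output is non-positive at $x$ and at most $8k\le n/4$ examples at $x$ are retained.

Form $V$ by deleting $j$ negative examples at $x$, chosen uniformly and independently of the seed. On the event above, the deletion misses the retained set with probability at least $(1-4j/n)^{8k}\ge e^{-64jk/n}$. In that case the output is unchanged.

Under $\pi_V$, the value at $x$ is $\mathcal N(j/(n-j+1),1/(n-j+1))$. It is non-positive with probability at most $e^{-j^2/(2n)}$. Consequently,

$$\tfrac14e^{-64jk/n}\le e^{-j^2/(2n)}+\alpha\le2e^{-j^2/(2n)}.$$

Thus $64jk/n\ge j^2/(2n)-\log8\ge j^2/(4n)$, which gives $k\ge j/256$. ∎

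## C ADDITIONAL MATERIAL FOR SECTION 5

*Proof of Corollary 1.* We adapt the penalty-based compression of Marks and Paccagnan (2025).

Give each example an independent tag, uniform on $\{1,\dots,Q\}$, and fix the seed. Call a multiset of tagged examples *regular* if it has at most $N$ elements and its tags are distinct. On a regular multiset, run Algorithm 1 with the tags as indices, and let $\tilde\kappa$ consist of the retained examples together with all inappropriate ones. On any other multiset, let $\tilde\kappa$ retain everything. Sub-multisets of regular multisets are regular, so $\tilde\kappa$ is preferent and (2) applies.

Let $D$ be regular, and let $z$ be a fresh tagged example that is inappropriate for $\theta(D)$. Put $V=\tilde\kappa(D)\cup\{z\}$, and suppose that $\tilde\kappa(V)=\tilde\kappa(D)$. Then $V$ is regular, since it is not retained whole. Two applications of (1) give

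$$\theta(V)=\theta(\tilde\kappa(D))=\theta(D).$$

Hence $z\in\tilde\kappa(V)$, which is a contradiction. It follows that $R(\theta(D))$ is at most the left-hand side of (2).

For a regular $D$, Theorem 1 shows that, except with probability $\alpha$, we have $\theta(D)=\theta^*$ and $|\tilde\kappa(D)|\le M_\alpha(D)+N\hat R(\theta^*)$. Averaging over the seed, the first inequality of the corollary fails with probability at most $\delta+\alpha+N^2/Q$. That inequality does not involve the tags, so we may let $Q\to\infty$. The second inequality follows from (3). ∎
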